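# The Limits of Weight Decay as Kernel Ridge Regression in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is the standard way to regularize a neural network, and ridge regression is its counterpart for kernels. Lee, Shen, Song, Wang and Yu proved that the two agree, at a prescribed stopping time, for a two-layer ReLU network of width $m$ with one trained layer and weight decay $\lambda\le\widetilde O(1/\sqrt m)$. They also stated an extension to deep networks.

We determine how far this equivalence extends when all $L\ge2$ layers are trained by gradient flow.

- On the training data, it persists for all time if and only if $\lambda=o(m^{-1+1/L})$. The proof follows the network beyond the kernel regime, using a new Lyapunov function.
- Above this threshold, the network computes a Gamma-distributed mixture of ridge regressors, whose mean ridge grows exponentially in time.
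- No label-independent choice of constant weight decay, stopping time and output multiplier makes a wide network reproduce a given ridge $\rho\in(0,1]$. On explicit data, the best relative error is $\Theta(\rho^2)$. A weight decay schedule of order $1/t$ removes this error.

## 1 Introduction

Given inputs $x_1,\dots,x_n$, labels $Y\in\mathbb R^n$ and a kernel $\mathsf K$, kernel ridge regression (KRR) with ridge $\rho$ predicts
$$u^*_\rho(x)=k(x)^\top(H+\rho I)^{-1}Y,\qquad H_{ij}=\mathsf K(x_i,x_j),\quad k(x)_i=\mathsf K(x,x_i).\tag{1}$$
Wide networks trained without regularization approximate the case $\rho=0$, with $\mathsf K$ the neural tangent kernel (NTK) [JGH18, ADH+19].

Lee, Shen, Song, Wang and Yu [LSS+20] added the penalty $\frac\lambda2\|\theta\|^2$ and proved an equivalence with KRR. This equivalence is what lets them apply ridge leverage scores to neural networks. Their proofs concern one trained layer. Their Remark 4.2 and Theorem E.1 carry the result over to $L$ trained layers, with the weight decay divided by $L$.

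These results have two restrictions. Training stops at a prescribed time, and the ridge tends to zero with the target accuracy. For a linear model neither restriction is needed, since gradient flow converges to the ridge solution for every ridge. We ask whether they can be removed for deep networks.

The first restriction cannot be studied inside the kernel regime alone. Weight decay erases the initialization, so after time about $\log(m)/(2L\lambda)$ a network that still fits its data no longer has the NTK as its kernel. We control the training loss from that time on, with no assumption on the trajectory.

Our contributions are the following.

- We show that $m^{-1+1/L}$ is the threshold for equivalence at all times (Theorem 3.4). In particular, $\lambda=1/\sqrt m$ is too large for every $L\ge3$.
- We describe the training and test predictions above the threshold, at finite width and uniformly in time (Theorem 3.6).
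- We prove a tight lower bound showing that the second restriction is necessary for constant weight decay (Theorem 3.8). We then give a schedule under which it disappears (Theorem 3.10).

## 2 Related work

**Weight decay at infinite width.** The closest work is by Lewkowycz and Gur-Ari [LG20]. Assuming a conjecture on correlation functions, they show that the kernel of an $L$-homogeneous network decays as $e^{-2(L-1)\lambda t}$ in the limit of infinite width and fixed $\lambda$. They solve the resulting equation and find that the output tends to zero. Our Gamma mixture is a rewriting of their solution after its transient. We prove it for finite ReLU networks, uniformly in time, and find the range of $\lambda$ in which it holds. Bordelon and Pehlevan [BP22] derive nonzero fixed points in the feature learning scaling by field theory. Experiments in [LSP+20] show that weight decay separates finite networks from KRR. Penalizing the distance to the initialization does give KRR [HLY20], but that is a different regularizer.

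**Leaving the kernel regime.** Lyu et al. [LJL+24] study a fixed smooth homogeneous model with large initialization and vanishing weight decay. They show that its parameters keep their direction while they shrink, and we use this idea in Appendix B. The later slow dynamics is studied in [BPD25], and for two-layer ReLU networks, under assumptions on the trajectory, in [XLZX26]. Jacot et al. [JSWM25] prove near-interpolation for smooth pyramidal networks when $\lambda\|\theta(0)\|^2$ is small. For our architecture with $L\ge3$, that condition reads $\lambda\ll m^{-2}$.

**Collapse and low rank.** Large weight decay is known to favor the zero network. See [ZLM22] for deep linear networks, [EY26] for two-layer ReLU networks, and Theorem 36 of [Gro26] for homogeneous networks. Part 2 of Theorem 3.4 is a short argument of this kind, and the new half of the threshold is Part 1. Galanti et al. [GSGP22] use the low rank of gradients to show that weight decay produces weights of low rank. We use the same fact to bound the loss.

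**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm, and for matrices it is the spectral norm. For a tuple of matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of all the entries. Constants $C_L$ depend only on $L$. Constants $C$ and $1/c$ depend only on $L$, $n$ and $\Lambda_0=\lambda_{\min}(H)$, and for fixed $L$ they are at most polynomial in $n$ and $1/\Lambda_0$. Their values may change from line to line.

## 3 Main results

Section 3.1 defines the model. Section 3.2 gives the threshold, Section 3.3 describes the network above it, and Section 3.4 treats a fixed ridge.

### 3.1 Deep networks with regularization

We use the parametrization of [ADH+19].

**Definition 3.1 (Network and gradients).** Let $L\ge2$ and $\theta=(W_1,\dots,W_L)$, where $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. With $\sigma(z)=\max\{z,0\}$, put
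$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\sigma(z_l),\qquad f(\theta,x)=z_L .$$
Let $D_l$ be diagonal, with $j$-th entry equal to $1$ if $z_{l,j}>0$, equal to $0$ if $z_{l,j}<0$, and arbitrary in $[0,1]$ otherwise. Put $b_L=1$ and $b_l=\sqrt{2/m}\,D_lW_{l+1}^\top b_{l+1}$. The set of gradients $\mathcal D(\theta,x)$ is the convex hull of the resulting tuples $(b_lh_{l-1}^\top)_{l\le L}$.

**Definition 3.2 (Training with weight decay).** Let $\kappa\in(0,1]$ and $\lambda\ge0$. The entries of $\theta(0)$ are independent standard Gaussians. Write $u(t,x)=\kappa f(\theta(t),x)$ and $u(t)=(u(t,x_i))_{i=1}^n$. A trajectory is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot\theta=\kappa\sum_{i=1}^n\big(Y_i-u(t,x_i)\big)g_i-\lambda\theta,\qquad g_i\in\mathcal D(\theta,x_i).\tag{2}$$

This is gradient flow on $\frac12\|Y-u\|^2+\frac\lambda2\|\theta\|^2$. Trajectories exist for all time, and our results hold for every trajectory.

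The NTK is $\mathsf K(x,x')=\Theta_L$. For unit vectors it is given by $\Sigma_1=\Theta_1=x^\top x'$, $\varphi_l=\arccos\Sigma_l$ and
$$\Sigma_{l+1}=\frac{\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l}{\pi},\qquad \Theta_{l+1}=\Big(1-\frac{\varphi_l}{\pi}\Big)\Theta_l+\Sigma_{l+1}.$$
By induction, $\mathsf K$ is positive and strictly increasing in $x^\top x'\in[0,1]$, and $\mathsf K(x,x)=L$.

**Assumption 3.3.** The training inputs $x_1,\dots,x_n$ and the test input $x_0$ are unit vectors. We have $\Lambda_0>0$, $Y\neq0$, and $m\ge\max\{d,\,C,\,(\|Y\|/\kappa)^4\}$.

This assumption is in force throughout. "With high probability" refers to a single event $\mathcal E$ of probability at least $1-C/\sqrt m$, which depends only on $\theta(0)$ and the inputs. We write $U_0=\max_{0\le i\le n}|u(0,x_i)|$. It satisfies $\mathbb E\,U_0^2\le(n+1)\kappa^2$.

### 3.2 The threshold for equivalence at all times

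Define the normalized weight decay $\gamma$ and a constant $\gamma_0$ by
$$\gamma=\lambda\,\kappa^{-2/L}\big(m/\|Y\|^2\big)^{1-1/L},\qquad \gamma_0=2^{1-1/L}n^{1/L}.$$

**Theorem 3.4 (Weight decay threshold).**

1. If $\gamma\le1$, then with high probability, for all $t\ge0$,
$$\|u(t)-Y\|\le e^{-\kappa^2\Lambda_0t/4}\,\|u(0)-Y\|+C\sqrt\gamma\,\|Y\|.$$
2. From every initial point,
$$\limsup_{t\to\infty}\|u(t)-Y\|\ge\min\{1,\gamma/\gamma_0\}\,\|Y\|.$$
If $\gamma>\gamma_0$, then $\theta(t)\to0$.

**Remark 3.5.** The target in [LSS+20] is the vector $u^*$ of KRR training predictions with ridge $L\lambda/\kappa^2$. It satisfies $\|u^*-Y\|\le L\lambda\|Y\|/(\kappa^2\Lambda_0)$, and it is bounded away from zero for $\lambda\le1$. Fix the data and $\kappa$, and let $m\to\infty$ with $\lambda=\lambda_m\le1$. Then $\limsup_t\|u(t)-u^*\|$ tends to zero in probability if and only if $\lambda_m m^{1-1/L}\to0$. This is consistent with the theorems of [LSS+20], which concern a prescribed time.

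### 3.3 A mixture of ridge regressions

Let $\beta=L/(2L-2)\in(1/2,1]$, and let $\xi$ have the Gamma distribution with shape $\beta$ and mean $1$. Put
$$\mu(t)=\frac{L\lambda}{\kappa^2}\,e^{(2L-2)\lambda t},\qquad \chi(t)=\frac{e^{L\lambda t}\,\|Y\|}{\kappa\sqrt m}.$$
We will see that $\mu$ is the mean ridge, and that the network is in the kernel regime while $\chi$ is small.

**Theorem 3.6 (Gamma mixture).** Let $\lambda>0$. With high probability, the following hold.

1. For all $t\ge0$ and $x\in\{x_0,\dots,x_n\}$,
$$\Big|u(t,x)-\mathbb E_\xi\,u^*_{\mu(t)\xi}(x)\Big|\le C\|Y\|\Big(\min\{\chi(t)^{1/6},\gamma^{-1/24}\}+m^{-1/48}\Big)+Ce^{-L\lambda t}\big(\|Y\|+U_0\big).$$
2. If $x_0$ is orthogonal to the training inputs and $\chi(t)\ge1$, then $|u(t,x_0)|\le C\|Y\|\chi(t)^{-1/L}$.

**Remark 3.7.** When $\gamma\to\infty$, the mixture describes the network at all times after the transient. When $\gamma\le c$, it fails at late times, because the mixture tends to zero while the network keeps fitting its data.

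For example, take $\lambda=1/\sqrt m$ and $L\ge3$. The network first interpolates. It then forgets the labels in a window of length $O(\sqrt m)$ around time $\sqrt m\log(m)/(4L-4)$.

### 3.4 Reproducing a fixed ridge

The hyperparameters in [LSS+20] do not depend on the labels. We show that no such hyperparameters reproduce a fixed ridge. Write
$$\mathrm{err}_\rho(T)=\max_{0\le i\le n}|u(T,x_i)-u^*_\rho(x_i)|\,\big/\,\|Y\|.$$

**Theorem 3.8 (The optimal error is $\Theta(\rho^2)$).**

1. Suppose that $H$ has at least three distinct eigenvalues and that $x_0$ is orthogonal to the training inputs. There are a unit vector $Y^\circ$ and constants $c_1,c_2\in(0,1)$, depending only on $L$ and the inputs, with the following property. Fix $\rho,\kappa\in(0,1]$ and let $m$ be sufficiently large. Then for every $\lambda\ge0$ and $T\ge0$, at least one of the label vectors $Y^\circ$ and $c_2\rho^{12}Y^\circ$ gives
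$$\mathrm{err}_\rho(T)\ge c_1\rho^2$$
with probability at least $2/5$.
2. Fix any data and $\rho>0$. Take $\kappa=1$, $\lambda=m^{-1/4}$, and $T$ with $\mu(T)=\rho$. Then $\mathrm{err}_\rho(T)\le C\rho^2$ with probability tending to one as $m\to\infty$.

**Remark 3.9.** Relative accuracy $\epsilon$ is therefore attainable for ridges up to order $\sqrt\epsilon$, and no further.

The hypotheses of Part 1 hold at every depth for $x_1=e_1$, $x_2=(e_1+e_2)/\sqrt2$, $x_3=e_3$ and $x_0=e_4$. Indeed, $0<H_{13}=H_{23}<H_{12}<L$. The eigenvalues of $H$ are $L-H_{12}$ and $L+\frac12\big(H_{12}\pm\sqrt{H_{12}^2+8H_{13}^2}\big)$, which are positive and distinct.

The obstruction disappears if $\lambda$ in (2) may depend on time.

**Theorem 3.10 (Equivalence under a schedule).** Let $\kappa=1$, $\rho>0$ and
$$\lambda(t)=\frac{\rho}{L+(2L-2)\rho t}.$$
Put $p(t)=(1+\rho t/\beta)^\beta$ and $\chi(t)=p(t)\|Y\|/\sqrt m$. With high probability, whenever $\chi(T)\le c$,
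$$\mathrm{err}_\rho(T)\le C\Big(\chi(T)^{1/6}+m^{-1/24}+\frac{1+U_0/\|Y\|}{p(T)}\Big).$$
In particular, for fixed data and $\rho$, the error tends to zero in probability if $1\ll T\ll m^{1-1/L}$.

## 4 Overview of techniques

**Weight decay as growing labels.** Divide the parameters by $e^{-\lambda t}$ and change the time variable. By homogeneity, the result is unregularized gradient flow with labels $e^{L\lambda t}Y$. It stays in the kernel regime until these labels have size $c\sqrt m$. Up to that time, the predictor is a function of $H$ applied to $Y$, and this function is the Laplace transform of the history of the label scale. KRR corresponds to an exponential history. Constant weight decay produces a power law in the new time, which is a Gamma mixture of exponentials.

**A Lyapunov function beyond the kernel regime.** When the kernel phase ends, each layer has spectral norm of order $w=m^{(L-1)/(2L)}$, and $\lambda w^2$ is of order $\gamma$. One would like to finish by using the monotonicity of the regularized objective. This loses a factor of $m$ when $L\ge3$, because a middle layer still has order $m$ singular values of size $w$.

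We show that the objective remains monotone when only the $n$ largest singular values of each layer are penalized. The reason is that the gradient of the loss has rank at most $n$ in each layer. This truncated objective is $O(\gamma)$ at the end of the kernel phase, so it bounds the loss and the spectral norms forever.

**The lower bound.** In the kernel phase, a truncated power law crosses an exponential at most twice. Their Laplace transforms therefore cannot agree at three eigenvalues, and we make this quantitative. After the kernel phase, the spectral norm bound forces the prediction at an orthogonal test input to vanish, whereas the KRR prediction does not. A short transition separates these two ranges of time. Two label vectors of different sizes cannot both be in transition at once.

## 5 Conclusion

With all layers trained, the equivalence between weight decay and KRR on the training data lasts forever exactly when $\lambda=o(m^{-1+1/L})$. Constant weight decay reproduces a ridge $\rho$ only up to relative error $\Theta(\rho^2)$, while a decaying schedule reproduces every ridge.

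Our results concern gradient flow at fixed depth. We do not know whether the worst-case limiting residual is of order $\gamma$ or $\sqrt\gamma$, or whether one label vector suffices in Theorem 3.8.

**Roadmap.** Appendix A collects the tools and proves the stability of the kernel. Appendix B analyzes the kernel phase and proves Theorem 3.10. Appendix C introduces the Lyapunov function and proves Theorem 3.4. Appendices D and E prove Theorems 3.6 and 3.8.

# Appendix

## A Preliminaries

Replacing $(Y,\lambda,t)$ by $(Y/\kappa,\lambda/\kappa^2,\kappa^2t)$ turns (2) into the same equation with $\kappa=1$. It preserves $\gamma$, $\mu$, $\chi$, $\lambda t$ and all relative errors. We therefore take $\kappa=1$ from now on, and write
$$y=\|Y\|\le m^{1/4},\qquad r(t)=Y-u(t).$$

### A.1 Probability tools

**Lemma A.1 ([DS01]).** A standard Gaussian $m_1\times m_2$ matrix $W$ satisfies $\Pr[\|W\|>\sqrt{m_1}+\sqrt{m_2}+v]\le e^{-v^2/2}$ for $v\ge0$.

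**Lemma A.2 ([Mas90]).** The empirical distribution function $F_m$ of $m$ independent samples from $F$ satisfies $\Pr[\sup|F_m-F|>v]\le2e^{-2mv^2}$ for $v\ge0$.

**Lemma A.3 (Theorem 3.1 of [ADH+19], at fixed depth).** Let $x,x'$ be unit vectors and $\epsilon,\delta\in(0,1)$. If $m\ge C_L\epsilon^{-4}\log(2/\delta)$, then with probability at least $1-\delta$,
$$|\langle\nabla f(\theta(0),x),\nabla f(\theta(0),x')\rangle-\mathsf K(x,x')|\le\epsilon.$$

### A.2 Gradients and homogeneity

**Lemma A.4.** Let $\|x\|=1$ and $g\in\mathcal D(\theta,x)$.

1. The $l$-th matrix of $g$ has the form $bh_{l-1}^\top$ for some vector $b$.
2. We have $\langle g,\theta\rangle=Lf(\theta,x)$. For $s>0$, we have $f(s\theta,x)=s^Lf(\theta,x)$ and $\mathcal D(s\theta,x)=s^{L-1}\mathcal D(\theta,x)$.
3. We have $|f(\theta,x)|\le(2/m)^{(L-1)/2}\|W_1x\|\prod_{l\ge2}\|W_l\|$ and $\|g\|^2\le L\,(2\max_l\|W_l\|^2/m)^{L-1}$.
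4. Along an absolutely continuous curve, at almost every time, $\frac{d}{dt}f(\theta,x)=\langle g,\dot\theta\rangle$ for every $g\in\mathcal D(\theta,x)$.

*Proof.* The vectors $h_l$ do not depend on the matrices $D_l$, so it suffices to treat $g=(b_lh_{l-1}^\top)_l$. Since $D_lz_l=\sigma(z_l)$, we have $b_l^\top z_l=b_{l+1}^\top z_{l+1}=\dots=f$. Summing over $l$ gives $\langle g,\theta\rangle=Lf$. The other claims in Parts 1–3 follow directly from the recursions.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, at almost every time, $\dot h_l=\sqrt{2/m}\,D_l\dot z_l$ for every admissible $D_l$. Induction over the layers gives $\dot f=\sum_lb_l^\top\dot W_lh_{l-1}$, which is Part 4. ∎

By Part 2, every trajectory satisfies
$$\frac12\frac{d}{dt}\|\theta\|^2=L\,r^\top u-\lambda\|\theta\|^2.\tag{3}$$
The right side is at most $Ly^2/4$, so trajectories do not blow up. The right side of (2) is upper semicontinuous with nonempty compact convex values. Trajectories therefore exist for all time [AC84, Chapter 2].

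### A.3 Stability of the neural tangent kernel

The next lemma follows the perturbation arguments of [ALS19, ADH+19]. We include a proof because the threshold needs a bound with no factor of $\log m$.

**Lemma A.5.** There is an event $\mathcal E$ of probability at least $1-C/\sqrt m$ on which the following hold.

1. $\|W_l(0)\|\le3\sqrt m$ for all $l$, and $U_0\le m^{1/4}$.
2. Let $\omega\in[m^{-1/4},1]$ and $\|\tilde\theta-\theta(0)\|\le\omega\sqrt m$. For all $0\le i,j\le n$ and all choices $\tilde g_i\in\mathcal D(\tilde\theta,x_i)$,
$$|\langle\tilde g_i,\tilde g_j\rangle-\mathsf K(x_i,x_j)|\le C_L\omega^{1/6}.$$

*Proof.* Fix one input. Symbols without a tilde refer to $\theta(0)$, with $D_l=\mathrm{diag}(\mathbf 1[z_l>0])$. Outside an event of probability $C_L/\sqrt m$, the following four facts hold in every layer.

(a) $\|W_l\|\le3\sqrt m$, by Lemma A.1. Consequently $\|b_l\|\le C_L$.

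(b) $\frac12\le\|h_l\|\le2$ and $|f|\le m^{1/4}$. Given $h_{l-1}\ne0$, the ratio $\|h_l\|^2/\|h_{l-1}\|^2$ is an average of $m$ independent variables with mean $1$ and variance $5$. In particular $\mathbb Ef^2=1$. Both claims follow from Chebyshev's inequality.

(c) For every $\epsilon>0$, at most $(2\epsilon+m^{-1/4})m$ coordinates of a hidden layer have $|z_{l,j}|\le\epsilon$. This follows from (b) and Lemma A.2, applied conditionally on $h_{l-1}$.

(d) The vector $\phi_l=W_{l+1}^\top b_{l+1}$ satisfies $\|(\phi_l)_S\|\le C_L(|S|m)^{1/4}$ for every set $S$ of coordinates.

To prove (d), let $e=h_l/\|h_l\|$. Condition on $z_{l+1}$ and on all layers other than $W_{l+1}$. This fixes $b_{l+1}$ and leaves the law of $W_{l+1}(I-ee^\top)$ unchanged. Since $b_{l+1}^\top z_{l+1}=f$, the conditional law of $\phi_l$ is that of
$$\frac{f}{\|h_l\|}\,e+\|b_{l+1}\|\big(\zeta-(e^\top\zeta)e\big),\qquad\zeta\sim\mathcal N(0,I_m).$$
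With probability $1-O(m^{-1/2})$ we have $|e^\top\zeta|\le m^{1/4}$ and $\sum_j\zeta_j^4\le4m$. The latter gives $\|\zeta_S\|\le(4|S|m)^{1/4}$ by Cauchy–Schwarz. Together with (a) and (b), this proves (d).

Now consider $\tilde\theta$. Its layers have norm at most $4\sqrt m$, so forward induction gives
$$\|\tilde z_l-z_l\|\le C_L\omega\sqrt m,\qquad\|\tilde h_l-h_l\|\le C_L\omega.$$
If $\tilde D_l$ and $D_l$ differ in coordinate $j$, then $|z_{l,j}|\le\omega^{2/3}$ or $|\tilde z_{l,j}-z_{l,j}|\ge\omega^{2/3}$. By (c) and the last display, there are at most $C_L\omega^{2/3}m$ such coordinates. Hence
$$\begin{aligned}\|\tilde b_l-b_l\|&\le\sqrt{2/m}\,\Big(\|(\tilde D_l-D_l)\phi_l\|+\|\tilde W_{l+1}-W_{l+1}\|\,\|b_{l+1}\|+\|\tilde W_{l+1}\|\,\|\tilde b_{l+1}-b_{l+1}\|\Big)\\&\le C_L\omega^{1/6}+6\|\tilde b_{l+1}-b_{l+1}\|,\end{aligned}$$
where the second step uses (d).

By backward induction and convexity, every element of $\mathcal D(\tilde\theta,x)$ is within $C_L\omega^{1/6}$ of the initial gradient, whose norm is at most $C_L$. Finally, apply Lemma A.3 with $\epsilon=m^{-1/24}\le\omega^{1/6}$ and $\delta=1/m$, and take a union bound over inputs and pairs of inputs. ∎

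## B The kernel phase

In this section $\lambda(t)\ge0$ may be any continuous schedule.

### B.1 Rescaled gradient flow

Define
$$s(t)=\exp\Big(-\int_0^t\lambda\Big),\qquad p=s^{-L},\qquad\chi=\frac{py}{\sqrt m},\qquad\tau(t)=\int_0^ts^{2L-2}.$$
Put $\vartheta=\theta/s$ and $q=pr$, so that $q_i=pY_i-f(\vartheta,x_i)$. Related rescalings appear in [LA20, LJL+24]. A prime denotes $d/d\tau$, and square brackets indicate that a quantity is regarded as a function of $\tau$.

Let $\hat g_i=s^{1-L}g_i\in\mathcal D(\vartheta,x_i)$, and let $\hat H$ be the Gram matrix of $\hat g_1,\dots,\hat g_n$. By (2) and Lemma A.4,
$$\vartheta'=\sum_{i=1}^nq_i\hat g_i,\qquad q'=p'Y-\hat Hq.\tag{4}$$
Since $\hat H\succeq0$ and $p'\ge0$, we have $\|q\|'\le p'y$. Integrating gives, for all $t$,
$$\|r(t)\|\le y+\|u(0)\|/p(t).\tag{5}$$

### B.2 The predictor in the kernel phase

For $\tau=\tau(t)$, define
$$\psi_t(\Lambda)=\int_0^\tau e^{-\Lambda v}\,\frac{p[\tau-v]}{p[\tau]}\,dv,\qquad \nu_t(x)=\frac1{p(t)}\Big(u(0,x)-k(x)^\top\int_0^\tau e^{-vH}u(0)\,dv\Big).$$
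At each input we have $|\nu_t(x)|\le CU_0/p(t)$. The law of $\nu_t(x)$ is symmetric, because negating $W_L(0)$ negates all initial outputs.

**Lemma B.1.** There is $a\in(0,1)$ with $1/a\le C$ such that the following holds on $\mathcal E$ whenever $\chi(t)\le a$.

1. On $[0,t]$ we have $\|W_l\|\le4s\sqrt m$ and $\hat H\succeq\frac{\Lambda_0}2I$.
2. For $x\in\{x_0,\dots,x_n\}$,
$$\big|u(t,x)-k(x)^\top\psi_t(H)Y-\nu_t(x)\big|\le C\big(\chi(t)^{1/6}+m^{-1/24}\big)\Big(y+\frac{U_0}{p(t)}\Big).$$

*Proof.* Let $A=1+3n\sqrt L/\Lambda_0$. With $C_L$ from Lemma A.5, choose the largest $a$ such that $2Aa\le1$ and $nC_L(2Aa)^{1/6}\le\Lambda_0/2$. We take the constant in Assumption 3.3 large enough that
$$m^{1/8}\ge3\sqrt n/a.\tag{6}$$
Fix $t$ with $\chi(t)\le a$, and put
$$\omega=A\big(\chi(t)+m^{-1/4}\big)\le2Aa,\qquad M=p(t)y+\|u(0)\|\le\sqrt{nm}\,\omega/A.$$

As long as $\|\vartheta-\theta(0)\|\le\omega\sqrt m$, Lemma A.5 gives $\frac{\Lambda_0}2I\preceq\hat H\preceq2nL\,I$. Then (4) gives
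$$\|q\|'\le p'y-\tfrac{\Lambda_0}2\|q\|.\tag{7}$$
Integrate up to the earlier of $\tau(t)$ and the first exit from this ball. We obtain
$$\int\|q\|\,d\tau\le\frac{2M}{\Lambda_0},\qquad\int\|\vartheta'\|\,d\tau\le\sqrt{2nL}\,\frac{2M}{\Lambda_0}<\omega\sqrt m.$$
So there is no exit, which proves Part 1.

Let $Q[\tau]=\int_0^\tau q$. By the chain rule and Lemma A.5, at all times up to $t$,
$$f(\vartheta,x_i)=u(0,x_i)+k(x_i)^\top Q+e_i,\qquad|e_i|\le C\omega^{1/6}M,\qquad0\le i\le n.\tag{8}$$
With $e=(e_1,\dots,e_n)$, it follows that $Q'=pY-u(0)-HQ-e$. Hence
$$Q[\tau]=\int_0^\tau e^{-vH}\big(p[\tau-v]Y-u(0)-e[\tau-v]\big)\,dv.$$
The term containing $e[\tau-v]$ has norm at most $C\omega^{1/6}M$. Substituting into (8) and dividing by $p(t)$ proves Part 2. ∎

### B.3 Equivalence under a schedule

*Proof of Theorem 3.10.* The schedule equals $\lambda(t)=\frac\rho L(1+\rho t/\beta)^{-1}$. So $p=(1+\rho t/\beta)^\beta$ and $s^{2L-2}=(1+\rho t/\beta)^{-1}$. It follows that $p'=L\lambda p/s^{2L-2}=\rho p$, that is, $p[\tau]=e^{\rho\tau}$. Therefore
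$$\psi_t(\Lambda)=\frac{1-e^{-\Lambda\tau}/p}{\Lambda+\rho},$$
which differs from $1/(\Lambda+\rho)$ by at most $1/(\Lambda p)$. Lemma B.1 and the bound on $\nu_t$ give the inequality. The last claim holds because $p(T)\ll\sqrt m$ when $T\ll m^{1/(2\beta)}=m^{1-1/L}$. ∎

## C Training beyond the kernel phase

From now on $\lambda$ is constant. Section C.1 gives the Lyapunov function, Section C.2 applies it at the end of the kernel phase, and Section C.3 proves the threshold.

### C.1 A truncated objective

**Definition C.1.** Let $N(\theta)$ be the supremum of $\langle G,\theta\rangle$ over all tuples $G$ with $\|G\|=1$ whose matrices all have rank at most $n$.

Equivalently, $N(\theta)^2$ is the sum, over all layers, of the $n$ largest squared singular values. We only need that $N$ is a norm and that
$$\max_l\|W_l\|\le N(\theta)\le\min\Big\{\|\theta\|,\ \sqrt{nL}\,\max_l\|W_l\|\Big\}.\tag{9}$$
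These follow from the definition and the inequality $\langle G_l,W_l\rangle\le\sqrt n\,\|G_l\|_F\|W_l\|$ for matrices $G_l$ of rank at most $n$.

**Lemma C.2.** Along every trajectory, $\|r\|^2+\lambda N(\theta)^2$ is nonincreasing.

*Proof.* Let $G=\sum_ir_ig_i$, so that $\dot\theta=G-\lambda\theta$. By Lemma A.4, every matrix of $G$ has rank at most $n$. Hence
$$\frac12\frac d{dt}\|r\|^2=-\langle G,\dot\theta\rangle=-\|G\|^2+\lambda\langle G,\theta\rangle\le-\|G\|^2+\lambda\|G\|N(\theta),$$
where the first step is the chain rule and the last uses Definition C.1.

The function $N(\theta(t))$ is locally absolutely continuous. At almost every $t$, we have $\theta(t+\delta)=(1-\lambda\delta)\theta(t)+\delta G+o(\delta)$. The triangle inequality and $N(G)\le\|G\|$ then give
$$\frac d{dt}N(\theta)\le\|G\|-\lambda N(\theta).$$
Multiplying this by $\lambda N(\theta)$ and adding the previous inequality, we get
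$$\frac12\frac d{dt}\Big(\|r\|^2+\lambda N(\theta)^2\Big)\le-\big(\|G\|-\lambda N(\theta)\big)^2\le0.\qquad∎$$

### C.2 Bounds for all time

Let $w=(y\,m^{(L-1)/2})^{1/L}$. Direct substitution gives
$$p'=\mu p,\qquad\mu=L\gamma\chi^{2-2/L},\qquad s\sqrt m=w\chi^{-1/L},\qquad\lambda w^2=\gamma y^2.\tag{10}$$
Note that $\chi(0)\le m^{-1/4}<a$. Define $t_1$ by $\chi(t_1)=a$, and put $t_1=\infty$ if $\lambda=0$.

**Lemma C.3.** On $\mathcal E$, for every $\lambda\ge0$, the following hold.

1. For $t\le t_1$, we have $\|r(t)\|\le e^{-\Lambda_0t/4}\|r(0)\|+C\gamma y$.
2. For $t\ge t_1$, we have $\|r(t)\|\le C\sqrt\gamma\,y$ and $\max_l\|W_l(t)\|\le Cw$.

*Proof.* Let $t\le t_1$. The function $p'=\mu p$ is nondecreasing, and $\mu\le L\gamma$ by (10). Solving (7) and dividing by $p\ge1$ gives
$$\|r(t)\|\le e^{-\Lambda_0\tau/2}\|r(0)\|+2L\gamma y/\Lambda_0.\tag{11}$$
We use $1-e^{-v}\ge\frac12\min\{v,1\}$ to bound $\tau$. If $(2L-2)\lambda t\le1$, then $\tau\ge t/2$. Otherwise $\tau\ge1/(4L\lambda)$, and the first term of (11) is at most
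$$\frac{8L\lambda}{\Lambda_0}\|r(0)\|\le C\lambda\sqrt m\le C\gamma y.$$
Here the first step uses $\|r(0)\|\le2\sqrt n\,m^{1/4}$. The second uses $\sqrt m/y\le(m/y^2)^{1-1/L}$. This proves Part 1.

By (6), $e^{L\lambda t_1}=a\sqrt m/y\ge3$. So $t_1$ falls in the second case, and $\|r(t_1)\|\le C\gamma y$. Also $\|r(t_1)\|\le2y$ by (5) and (6). Multiplying these bounds gives $\|r(t_1)\|^2\le C\gamma y^2$.

By (9), Lemma B.1 and (10),
$$N(\theta(t_1))\le4\sqrt{nL}\,a^{-1/L}w.$$
Lemma C.2 now gives, for all $t\ge t_1$,
$$\|r(t)\|^2+\lambda N(\theta(t))^2\le C\gamma y^2=C\lambda w^2.$$
Together with (9), this proves Part 2. ∎

### C.3 Main result

*Proof of Theorem 3.4.* Part 1 follows from Lemma C.3, since $\gamma\le\sqrt\gamma$.

For Part 2 we may assume $\lambda>0$. Lemma A.4 and the inequality of arithmetic and geometric means give $\|u\|\le\sqrt n\,(2/m)^{(L-1)/2}(\|\theta\|^2/L)^{L/2}$. Equivalently,
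$$L\|u\|^{2/L}\le\gamma_0\,m^{-1+1/L}\|\theta\|^2.$$
Put $\delta(t)=\max\{0,1-\|u(t)\|/y\}$, so that $\delta\le\min\{1,\|r\|/y\}$. Since $L\ge2$,
$$r^\top u\le\|u\|(y-\|u\|)\le\|u\|^{2/L}y^{2-2/L}\delta.$$
Substituting both bounds into (3) gives
$$\frac12\frac d{dt}\|\theta\|^2\le\lambda\Big(\frac{\gamma_0}\gamma\,\delta-1\Big)\|\theta\|^2.$$
If $\limsup\delta<\gamma/\gamma_0$, then $\theta\to0$ and $\|r\|\to y$. This is always the case when $\gamma>\gamma_0$. Otherwise $\limsup\|r\|\ge\gamma y/\gamma_0$. ∎

## D The mixture of ridge regressions

### D.1 The filter of constant weight decay

For constant $\lambda\ge0$ we have $s^{2L-2}=1-(2L-2)\lambda\tau$, so $p[\tau]=(1-(2L-2)\lambda\tau)^{-\beta}$. With $\mu=\mu(t)$, it follows that
$$\frac{p[\tau-v]}{p[\tau]}=\Big(1+\frac{\mu v}\beta\Big)^{-\beta},\qquad\psi_t(\Lambda)=\int_0^\tau e^{-\Lambda v}\Big(1+\frac{\mu v}\beta\Big)^{-\beta}dv.\tag{12}$$
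The Laplace transform of the Gamma distribution is $\mathbb Ee^{-\mu v\xi}=(1+\mu v/\beta)^{-\beta}$. Extending the integral in (12) to infinity therefore gives $\mathbb E(\Lambda+\mu\xi)^{-1}$.

The power in (12) is at most $1/p$ for $v\ge\tau$. It is also at most $\min\{1,(\mu v)^{-1/2}\}$ for all $v>0$, because $\frac12<\beta\le1$. Writing $\bar u(t,x)=\mathbb E\,u^*_{\mu(t)\xi}(x)$, we conclude that
$$|k(x)^\top\psi_t(H)Y-\bar u(t,x)|\le\frac{Cy}p,\qquad|\bar u(t,x)|\le Cy\min\{1,\mu^{-1/2}\}.\tag{13}$$

### D.2 Main result

*Proof of Theorem 3.6.* We work on $\mathcal E$.

*The bound in terms of $\chi$.* We claim that, for all $t$,
$$|u(t,x)-\bar u(t,x)|\le Cy\big(\min\{\chi,1\}^{1/6}+m^{-1/24}\big)+\frac{C(y+U_0)}p.\tag{14}$$
For $t\le t_1$ this follows from Lemma B.1 and (13). For $t\ge t_1$, Lemmas A.4 and C.3 give $|u(t,x)|\le Cm^{-(L-1)/2}w^L=Cy$. Since $|\bar u|\le Cy$ and $\chi\ge a$, (14) holds there as well.

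*The bound in terms of $\gamma$.* If $\gamma<1$, then (14) suffices. Otherwise let $B=\min\{\gamma,\sqrt m\}\ge1$, and define $t_2\le t_1$ by $\chi(t_2)=aB^{-1/4}$. This time is nonnegative by (6). Since $B^{-1/24}\le\gamma^{-1/24}+m^{-1/48}$, inequality (14) gives the claim for $t\le t_2$.

Write $\mu_2=\mu(t_2)$. By (10) and $y,U_0\le m^{1/4}$,
$$\mu_2\ge a^2\sqrt B,\qquad\frac{y+U_0}{p(t_2)}\le Cm^{-1/8}y.$$
So (13) and (14) give $|u(t_2,x)|\le CyB^{-1/24}$.

Now let $t\ge t_2$. Lemma B.1, Lemma C.3 and (10) give $\|W_l(t)\|\le Cs(t_2)\sqrt m$. By Lemma A.4, every gradient then has squared norm at most $Cs(t_2)^{2L-2}\le C\lambda/\mu_2$. Also $\|r(t)\|\le Cy$ by (5). For $g\in\mathcal D(\theta(t),x)$, we obtain
$$|\dot u(t,x)+L\lambda u(t,x)|=\Big|\sum_ir_i\langle g,g_i\rangle\Big|\le\frac{C\lambda y}{\mu_2}.$$
Hence $|u(t,x)|\le|u(t_2,x)|+Cy/\mu_2\le CyB^{-1/24}$. By (13), $\bar u(t,x)$ obeys the same bound. This completes Part 1.

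*Orthogonal test inputs.* By Part 1 of Lemma A.4, the first matrix of each $g_i$ annihilates $x_0$. So $W_1(t)x_0=s(t)W_1(0)x_0$. If $\chi(t)\ge1$, then $t\ge t_1$, and
$$|u(t,x_0)|\le Cm^{-(L-1)/2}\,w^{L-1}\,s\sqrt m=Cy\chi^{-1/L},$$
where the first step uses Lemmas A.4 and C.3, and the second uses (10). ∎

## E Lower bound for a fixed ridge

### E.1 Separating the two filters

**Lemma E.1.** Let $\Lambda_1,\Lambda_2,\Lambda_3$ be distinct positive numbers. There is $c_3>0$, depending only on them, such that for all $\rho\in(0,1]$ and $\mu,\tau\ge0$,
$$\max_{j\le3}\Big|\int_0^\tau e^{-\Lambda_jv}\Big(1+\frac{\mu v}\beta\Big)^{-\beta}dv-\frac1{\Lambda_j+\rho}\Big|\ge c_3\rho^2.$$

*Proof.* The $j$-th difference equals $\int_0^\infty e^{-\Lambda_jv}\Delta(v)\,dv$, where
$$\Delta(v)=e^{-\rho v}\big(e^{F(v)}\mathbf 1[v<\tau]-1\big),\qquad F(v)=\rho v-\beta\log(1+\mu v/\beta).$$

*Step 1: matching the signs.* The function $F$ is convex and $F(0)=0$, so it changes sign at most once on $(0,\infty)$. Hence $\Delta$ has $J\le2$ sign changes.

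By Rolle's theorem, a nonzero combination of $J+1$ distinct exponentials has at most $J$ real zeros, counted with multiplicity. Choose a nonzero $P(v)=\sum_{j\le J+1}\alpha_je^{-\Lambda_jv}$ that vanishes at the $J$ sign changes. These are its only zeros, and they are simple. After scaling, $\sum_j|\alpha_j|=1$ and $P\Delta\ge0$. The maximum in the statement is therefore at least $\int_0^\infty|P||\Delta|$.

*Step 2: the size of $\Delta$.* We claim that $|\Delta|\ge\rho^2/4000$ on a set $S\subseteq[0,2]$ of measure at least $1/3$. If $\tau\le1$, take $S=[1,2]$. If $\tau>1$, then $|\Delta|\ge\frac1{2e}\min\{|F|,1\}$ on $[0,1]$, and there are two cases.

- If $\mu\le\rho/2$, then $F(v)\ge(\rho-\mu)v\ge\rho/4$ on $[1/2,1]$.
- If $\mu>\rho/2$, then $F''(v)=\beta/(v+\beta/\mu)^2\ge\rho^2/18$ on $[0,1]$. For every $v\in[0,1/3]$, this gives
$$F(v)-2F(v+\tfrac13)+F(v+\tfrac23)\ge\rho^2/162.$$
So $|F|\ge\rho^2/648$ at one of these three points, and the claim follows.

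*Step 3: the size of $P$.* The integral $\int_S|P|$ is bounded below uniformly over normalized $P$ and over sets $S\subseteq[0,2]$ of measure at least $1/3$. Otherwise, compactness of the coefficients would give one nonzero $P$ and such sets $S_k$ with $\int_{S_k}|P|\to0$. This is impossible, since $P$ is continuous and has finitely many zeros.

The three steps together prove the lemma. ∎

### E.2 Main result

*Proof of Theorem 3.8, Part 1.* Numbered constants in this proof depend only on $L$ and the inputs.

Since $x_0$ is orthogonal to the training inputs, $k(x_0)$ is a positive multiple of the all-ones vector $\mathbf 1$. Moreover $\mathbf 1^\top(H+\rho I)^{-1}\mathbf 1\ge n/(\|H\|+1)$ for $\rho\le1$. A small perturbation of $\mathbf 1/\sqrt n$ therefore gives a unit vector $Y^\circ$ that has a nonzero component in every eigenspace of $H$ and satisfies
$$k(x_0)^\top(H+\rho I)^{-1}Y^\circ\ge c_4>0\qquad\text{for all }\rho\in[0,1].\tag{15}$$
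By (12) and Lemma E.1, there is $c_5>0$ such that, for all $\rho\in(0,1]$ and $\lambda,T\ge0$,
$$\big\|H\big(\psi_T(H)-(H+\rho I)^{-1}\big)Y^\circ\big\|_\infty\ge c_5\rho^2.\tag{16}$$

Fix $C$ at least as large as the constants in Theorem 3.6 and Lemma B.1. Choose $Z\ge1$ with $CZ^{-1/L}\le c_4/2$. Then choose $c_2$ with $c_2Z\le a$ and $C(c_2Z)^{1/6}\le c_5/4$.

After the reduction to $\kappa=1$, the two label vectors are $yY^\circ$ with $y=1/\kappa$ and $y=c_2\rho^{12}/\kappa$. Neither depends on $m$. Let $\chi_+$ be the value of $\chi(T)$ for the larger one. This number is not random.

**Case 1: $\chi_+\ge Z$.** Use the larger labels. Here $\lambda>0$, because $\chi(0)<1$. On $\mathcal E$, Part 2 of Theorem 3.6 gives $|u(T,x_0)|\le c_4y/2$. By (15), $\mathrm{err}_\rho(T)\ge c_4/2$.

**Case 2: $\chi_+<Z$.** Use the smaller labels, for which $\chi(T)\le c_2Z\rho^{12}\le a$. Lemma B.1 applies. Since $\chi^{1/6}/p\le(\chi/p)^{1/6}\le m^{-1/24}$, its error term is at most
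$$\frac{c_5}4\rho^2y+2Cm^{-1/24}(y+U_0).$$
As $\mathbb EU_0^2\le n+1$, this is at most $c_5\rho^2y/2$ with probability $1-o(1)$, uniformly in $\lambda$ and $T$.

Let $i$ be a coordinate attaining the norm in (16). Neither $i$ nor the sign of that coordinate is random. By symmetry, with probability at least $1/2$, the term $\nu_T(x_i)$ is zero or has that same sign. So with probability at least $1/2-o(1)$,
$$|u(T,x_i)-u^*_\rho(x_i)|\ge c_5\rho^2y/2.$$

Taking $c_1=\frac12\min\{1,c_4,c_5\}$ covers both cases. ∎

*Proof of Theorem 3.8, Part 2.* For $\lambda=m^{-1/4}$ we have $\gamma\to\infty$ and $e^{-L\lambda T}=(L\lambda/\rho)^\beta\to0$. By Theorem 3.6, $u(T,x_i)\to\mathbb E\,u^*_{\rho\xi}(x_i)$ in probability. Since $\xi$ has mean $1$ and variance $1/\beta\le2$, every eigenvalue $\Lambda$ of $H$ satisfies
$$0\le\mathbb E\frac1{\Lambda+\rho\xi}-\frac1{\Lambda+\rho}=\mathbb E\frac{\rho^2(\xi-1)^2}{(\Lambda+\rho)^2(\Lambda+\rho\xi)}\le\frac{2\rho^2}{\Lambda_0^3}.$$
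The claim follows because $\|k(x_i)\|\le L\sqrt n$. ∎
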